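\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eF}{\varepsilon_{\cF}}
\newcommand{\eFF}{\varepsilon_{\cF,\cF}}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Does Outcome-Based Pessimistic Actor-Critic Work?\\
A Short Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

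\begin{document}
\maketitle

\begin{abstract}
\citet{ren2026} showed that the actor-critic method OPAC, given $n$ offline
trajectories with one outcome label each, has suboptimality
$\widetilde O(H^2\sqrt{C_{sa}(\pi^\star)/n})$. We give a short, self-contained
proof of their full theorem, including its optimization and approximation
terms. Along every trajectory, the policy loss of OPAC telescopes into the
residuals whose squares the algorithm penalizes. After completing the square,
the objective is an initial-state value plus $H+1$ least-squares losses of a
single form. One scalar concentration bound then does all the statistical work,
and one Cauchy--Schwarz inequality with explicit weights handles distribution
shift. We also give a brief proof of the accompanying lower bound.
\end{abstract}

\section{Introduction}

Logged decision data often come with one score per episode and no record of
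which actions earned it. \citet{ren2026} study offline reinforcement learning
from such data. Their algorithm, OPAC, fits a per-step reward and a pessimistic
critic together. Their main theorem says that it competes with the best policy
in a class as soon as the data cover that policy's state--action pairs.

The OPAC objective has three parts: a policy loss, a Bellman error, and a
reward-model loss. The original proof, the only one we know of, gives each part
its own concentration lemma. It connects the policy loss to returns through
auxiliary MDPs and repeated use of the performance difference lemma. It also
imports a bound on the empirical Bellman error of a comparator
\citep{cheng2022} and a change-of-trajectory-measure inequality
\citep{yuan2025}. Nine lemmas are used in all. This suggests a question:
\begin{center}
\emph{Do the three losses in OPAC need three different analyses?}
\end{center}

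They do not. We regard the outcome label as the target of one more regression,
placed after the $H$ Bellman regressions. Let $z_1,\dots,z_{H+1}$ be the
observed residuals of these regressions on one trajectory. The candidate reward
cancels from their sum, and the policy loss on that trajectory is exactly
$f_1(s_1,\pi)-Y-\sum_hz_h$. OPAC adds the penalty $\beta\sum_hz_h^2$, and
\[
  \beta z^2-z=\beta\Bigl(z-\frac1{2\beta}\Bigr)^2-\frac1{4\beta}.
\]
The policy loss therefore only contributes the initial-state value and shifts
each residual by a constant. Since this holds on the sample, the policy loss
never has to be estimated.

\paragraph{Our contributions}
We prove the upper bound of \citet[Section~3.2]{ren2026} for the same algorithm
under the same hypotheses (Theorem~\ref{thm:upper}). Apart from the usual
exponential-weights calculation, the proof has three short lemmas, all proved
here.
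\begin{itemize}
\item Lemma~\ref{lem:square} is the identity above. It replaces the auxiliary
MDPs, the performance difference lemma, the comparison with $Q^\pi$, and the
concentration of the policy loss.
\item Lemma~\ref{lem:ls} is a two-sided bound for scalar least squares. It
replaces the separate Bellman and reward concentration lemmas and the imported
comparator bound.
\item Lemma~\ref{lem:weights} changes measure for all $H+1$ residuals at once.
\end{itemize}
As a by-product, we save a factor of about $\sqrt H$ for classes that are
products over layers (Remark~\ref{rem:entropy}). For completeness, we also
derive the lower bound of \citet[Section~3.3]{ren2026} without a packing
argument (Theorem~\ref{thm:lower}). Appendix~\ref{app:related} credits the
earlier ideas that we use.

\section{Preliminary}\label{sec:prelim}

\paragraph{MDPs and policies}
The environment is a layered MDP with horizon $H$, fixed initial state $s_1$,
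transition kernels $P_h$, and mean rewards $r_h^\star(s,a)\in[0,1]$. The action
set $\cA=\bigsqcup_h\cA_h$ is finite, with $|\cA|\ge2$. Policies are Markov.
We write $\EE_\pi$ for expectation over a trajectory
$\tau=(s_1,a_1,\dots,s_H,a_H)$ of $\pi$, and $d_h^\pi$ for the law of
$(s_h,a_h)$. Put $R(\tau;r)=\sum_{h=1}^Hr_h(s_h,a_h)$ and
$J(\pi)=\EE_\pi[R(\tau;r^\star)]$.

\paragraph{Function classes and Bellman operator}
The learner has a policy class $\Pi$, a class $\cR$ of $[0,1]$-valued rewards
$r=(r_h)_{h\le H}$, and a class $\cF=\cF_1\times\dots\times\cF_H$ of
$[0,H]$-valued critics. Let $\pi^\star$ maximize $J$ over $\Pi$. With
$f_h(s,\pi)=\EE_{a\sim\pi_h(\cdot\mid s)}[f_h(s,a)]$ and $f_{H+1}=0$, define
\[
  (\cT_r^\pi f)_h(s,a)=r_h(s,a)+\EE_{s'\sim P_h(\cdot\mid s,a)}[f_{h+1}(s',\pi)].
\]
As in \citet[Appendices~B and~C]{ren2026}, the three classes are finite and
the policies produced by the algorithm belong to $\Pi$. The classes $\Pi$ and
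$\cR$ need not be products. We write $\Pi_h$ and $\cR_h$ for their sets of
step-$h$ components.

\paragraph{Data and coverage}
The dataset $\cD$ consists of $n$ i.i.d.\ pairs $(\tau,Y)$, where $\tau$ is
drawn from a behavior policy $\mu$, $Y\in[0,H]$, and
$\EE[Y\mid\tau]=R(\tau;r^\star)$. Sample averages are denoted by $\EE_\cD$.
Coverage is measured by
\[
  C=C_{sa}(\pi^\star)=\max_h\sup_{s,a}\frac{d_h^{\pi^\star}(s,a)}{d_h^\mu(s,a)}\in[1,\infty).
\]

\paragraph{Asymptotic notation}
We keep the convention of \citet{ren2026}: $\widetilde O$ suppresses
polylogarithmic factors in $n$, $H$, $|\cA|$, $|\Pi|$, $|\cF|$, $|\cR|$ and
$1/\delta$.

\section{Guarantees for Offline RL with Outcome Reward}

\subsection{Algorithm}

We recall OPAC. Given $(\pi,f,r)$, let
$y_h=r_h(s_h,a_h)+f_{h+1}(s_{h+1},\pi)$ and
\begin{align*}
  \cL_\cD(\pi,f)&=\sum_{h=1}^H\EE_\cD[f_h(s_h,\pi)-f_h(s_h,a_h)],
  \qquad
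  \cL_\cD^{\mathrm{RM}}(r)=\EE_\cD[(R(\tau;r)-Y)^2],\\
  \cL_\cD^{\mathrm{BE}}(\pi,r,f)&=\sum_{h=1}^H\Bigl\{\EE_\cD[(f_h(s_h,a_h)-y_h)^2]
  -\min_{g_h\in\cF_h}\EE_\cD[(g_h(s_h,a_h)-y_h)^2]\Bigr\}.
\end{align*}
Starting from the uniform policy $\pi_1$, round $k=1,\dots,K$ computes
\begin{gather}
  (f_k,r_k)\in\argmin_{(f,r)\in\cF\times\cR}\
  \cL_\cD(\pi_k,f)+\beta\cL_\cD^{\mathrm{BE}}(\pi_k,r,f)+\beta\cL_\cD^{\mathrm{RM}}(r),
  \label{eq:critic}\\
  \pi_{k+1,h}(a\mid s)\propto\pi_{k,h}(a\mid s)\exp\bigl(f_{k,h}(s,a)/\eta\bigr).
  \label{eq:actor}
\end{gather}
The output $\bar\pi$ follows one uniformly chosen $\pi_k$ for a whole episode,
so $J(\bar\pi)=\frac1K\sum_{k=1}^KJ(\pi_k)$.

\subsection{Theoretical Analysis}

The three assumptions are those of \citet{ren2026}.

\begin{assumption}[Reward realizability]\label{as:reward}
$r^\star\in\cR$.
\end{assumption}

\begin{assumption}[Approximate realizability]\label{as:real}
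Each $\pi\in\Pi$ has a critic $f^\pi\in\cF$ with
$\sup_{h,\nu}\|f_h^\pi-(\cT_{r^\star}^\pi f^\pi)_h\|_{2,\nu}^2\le\eF$.
We use only the distributions $\nu=d_h^\pi$ and $\nu=d_h^\mu$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:complete}
Each $(\pi,f,r)\in\Pi\times\cF\times\cR$ has a $g\in\cF$ with
\[
  \|g-\cT_r^\pi f\|_{2,\mu}^2:=\sum_{h=1}^H\|g_h-(\cT_r^\pi f)_h\|_{2,d_h^\mu}^2\le\eFF.
\]
\end{assumption}

To make every factor explicit, let
$N_h=|\cF_h|^2|\cF_{h+1}||\cR_h||\Pi_{h+1}|$ for $h\le H$, where
$|\cF_{H+1}|=|\Pi_{H+1}|=1$, and let $N_{H+1}=|\cR|$. For $\delta\in(0,1)$ put
\[
  \Lambda=\sum_{h=1}^{H+1}\log\frac{2(H+1)N_h}{\delta},\qquad
  m=\#\{h:|\cF_h|\ge2\},\qquad
  \bar\varepsilon=\frac{288H^2\Lambda}{n}+3m\eF+5\eFF .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:reward}--\ref{as:complete}, run OPAC with
$\eta=H\sqrt{K/(8\log|\cA|)}$ and $\beta=\sqrt{3HC/\bar\varepsilon}$. With
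probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
  J(\pi^\star)-J(\bar\pi)\le2\sqrt{3HC\bar\varepsilon}+H\sqrt{\eF}
  +H^2\sqrt{\frac{\log|\cA|}{2K}}.
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
  J(\pi^\star)-J(\bar\pi)=\widetilde O\Bigl(H^2\sqrt{\frac Cn}+\frac{H^2}{\sqrt K}
  +\sqrt{HC\eF}+\sqrt{HC\eFF}+H\sqrt{\eF}\Bigr).
\end{equation}
When $\eF=\eFF=0$ and $K\ge n$, the output is $\varepsilon$-optimal with
$n=\widetilde O(H^4C/\varepsilon^2)$ trajectories.
\end{theorem}

Equation~\eqref{eq:rate} is the bound stated by \citet{ren2026}. The entire
proof is in Appendices~\ref{app:lemmas} and~\ref{app:upper}.

\begin{remark}[Class sizes]\label{rem:entropy}
With its logarithm restored, the leading term of the original proof is
$H^2\sqrt{C\log(|\Pi||\cR||\cF|/\delta)/n}$. Ours is $H^{3/2}\sqrt{C\Lambda/n}$.
If each class is a product of $H$ sets of size $N\ge2$, the former is at least
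$H^{5/2}\sqrt{C\log N/n}$, while the latter is
$O(H^2\sqrt{C\log(HN/\delta)/n})$.
\end{remark}

\begin{remark}[The factor $m$]\label{rem:m}
Assumption~\ref{as:real} bounds each layer separately, whereas the Bellman loss
adds the layers. This produces the factor $m$. It is hidden in \eqref{eq:rate}
because $m\le\log_2|\cF|$, although typically $m=H$. The comparator lemma in
\citet[Appendix~B.3]{ren2026} shows no such factor, which corresponds to
letting $\eF$ also bound the sum over layers under $\mu$. Under that reading
our proof gives \eqref{eq:explicit} with $1$ in place of $m$.
\end{remark}

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $H\ge1$ and $n\ge H^2$, there is a family of instances $M$ with
deterministic transitions and $C_{sa}(\pi^\star)=2$ on which the output
$\widehat\pi$ of every learner satisfies
\[
  \sup_M\EE_M\bigl[J_M(\pi_M^\star)-J_M(\widehat\pi)\bigr]\ge\frac{H^2}{16\sqrt n}.
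\]
\end{theorem}

This contains the lower bound of \citet{ren2026}, who take $H$ large and
$n\ge64H^2$. Appendix~\ref{app:lower} proves it on their hard family.

\section{Conclusion}

On every dataset, the critic of OPAC minimizes an initial-state value plus
$H+1$ shifted least-squares losses. Its guarantee follows from elementary facts
about least squares and a change of measure.

\paragraph{Limitations.}
We do not treat the extensions of \citet{ren2026} to preferences or nonlinear
objectives. As in their analysis, $\beta$ is tuned using $C$ and the
approximation errors, and the requirement that $\Pi$ contain the iterates can
make $\log|\Pi|$ grow with $K$.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Related Work}\label{app:related}

\paragraph{Pessimistic Actor-Critic Methods}
The algorithm, the two rates and the hard family are due to \citet{ren2026}.
Their analysis adapts that of ATAC \citep{cheng2022}, whose critic is
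pessimistic relative to the behavior policy. Lemma~\ref{lem:square} lets us
follow instead the earlier pattern of \citet{xie2021}: be pessimistic at the
initial state, compare with a nearly correct critic, and telescope the expected
Bellman residuals. The corrected Bellman loss goes back to \citet{antos2008}.
Bounding the variance of an excess squared loss by squared prediction errors,
as in Lemma~\ref{lem:ls}, is standard \citep[see][]{chen2019}.

\paragraph{Dual and Least-Squares Formulations}
The algebra behind Lemma~\ref{lem:square} has precedents in algorithm design.
\citet{sikchi2024} cast conservative Q-learning and ATAC as dual problems,
whose objective is an initial-state value plus a convex function of the Bellman
residual. \citet{alhafez2023} rewrite a quadratically regularized imitation
objective as least squares with constant targets. What we add is an exact
version on each sampled trajectory that includes the learned reward and the
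label, and its use to shorten the finite-sample analysis.

\paragraph{Change of Trajectory Measure}
\citet{jia2025} discovered that state--action coverage controls additive
functions of a trajectory. \citet[Lemma~1]{yuan2025} simplified their proof and
obtained the factor $HC$. The last coordinate of Lemma~\ref{lem:weights} is
this inequality in dual form, and we claim no novelty for the inequality. We
prove it by writing down a weight, built from the marginal density ratios used
in off-policy evaluation \citep{liu2018,xie2019}.

\section{Technical Lemmas}\label{app:lemmas}

A tuple $(\pi,f,r,g)\in\Pi\times\cF\times\cR\times\cF$ defines $H+1$
regressions:
\[
\begin{array}{l|l|l}
 & h\le H & h=H+1\\ \hline
\text{input }x_h & (s_h,a_h) & \tau\\
\text{prediction }p_h & f_h(s_h,a_h) & R(\tau;r)\\
\text{baseline }q_h & g_h(s_h,a_h) & R(\tau;r^\star)\\
\text{target }y_h & r_h(s_h,a_h)+f_{h+1}(s_{h+1},\pi) & Y\\
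\bar y_h=\EE[y_h\mid x_h] & (\cT_r^\pi f)_h(s_h,a_h) & R(\tau;r^\star)
\end{array}
\]
The last row holds whichever policy generates $\tau$; an unlabeled trajectory
is given the label $Y=R(\tau;r^\star)$. Set
\[
  u_h=p_h-\bar y_h,\qquad c=\frac1{2\beta},\qquad
  Z_h=(p_h-c-y_h)^2-(q_h-y_h)^2,\qquad
  S(\pi,f,r)=\max_{g\in\cF}\sum_{h=1}^{H+1}\EE_\cD[Z_h].
\]
For a random vector $v=(v_1,\dots,v_{H+1})$, write
$\|v\|^2=\sum_{h=1}^{H+1}\EE_\mu[v_h^2]$. The vector $u-c$ has coordinates
$u_h-c$.

\subsection{Completing the Square}

\begin{lemma}[Telescoping]\label{lem:square}
The pair $(f_k,r_k)$ minimizes $f_1(s_1,\pi_k)+\beta S(\pi_k,f,r)$ over
$\cF\times\cR$. Moreover, for every $(\pi,f,r)$ and every policy $\pi'$,
\begin{equation}\label{eq:value}
  J(\pi')=f_1(s_1,\pi)-\sum_{h=1}^{H+1}\EE_{\pi'}[u_h]
  +\sum_{h=1}^H\EE_{\pi'}[f_h(s_h,a_h)-f_h(s_h,\pi)].
\end{equation}
\end{lemma}

\begin{proof}
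The rewards in $y_1,\dots,y_H$ add up to $p_{H+1}$. Hence, on every labeled
trajectory,
\begin{equation}\label{eq:path}
  \sum_{h=1}^H\bigl[f_h(s_h,\pi)-f_h(s_h,a_h)\bigr]
  =f_1(s_1,\pi)-Y-\sum_{h=1}^{H+1}(p_h-y_h).
\end{equation}
Taking $\EE_{\pi'}$ gives \eqref{eq:value}. Now take $\EE_\cD$ with $\pi=\pi_k$,
and apply $\beta z^2-z=\beta(z-c)^2-\beta c^2$ to each $z=p_h-y_h$. Since $\cF$
is a product, the objective in \eqref{eq:critic} becomes
\[
  f_1(s_1,\pi_k)+\beta S(\pi_k,f,r)
  +\bigl\{\beta\cL_\cD^{\mathrm{RM}}(r^\star)-\EE_\cD[Y]-(H+1)\beta c^2\bigr\}.
\]
The term in braces does not depend on $(f,r)$.
\end{proof}

\subsection{Concentration}

\begin{lemma}[Least squares]\label{lem:ls}
Fix $\beta\ge1$ and let $\estat=144H^2\Lambda/n$. Under
Assumption~\ref{as:complete}, with probability at least $1-\delta$, every
$(\pi,f,r)\in\Pi\times\cF\times\cR$ satisfies
\[
  \tfrac12\|u-c\|^2-\tfrac32\eFF-\estat\ \le\ S(\pi,f,r)\ \le\ \tfrac32\|u-c\|^2+\estat.
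\]
\end{lemma}

\begin{proof}
Fix $h$ and $(\pi,f,r,g)$, and put $a=u_h-c$ and $b=q_h-\bar y_h$. Both are
functions of $x_h$, so $\EE_\mu[Z_h]=\EE_\mu[a^2-b^2]$. The two numbers squared
in $Z_h$ lie in $[-3H,3H]$ and differ by $a-b$. Thus $|Z_h|\le9H^2$ and
$Z_h^2\le36H^2(a-b)^2\le72H^2(a^2+b^2)$.

Let $\lambda=1/(144H^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\log\EE_\mu[e^{\pm\lambda Z_h}]\le\pm\lambda\EE_\mu[Z_h]+\lambda^2\EE_\mu[Z_h^2]$.
By independence of the samples and Markov's inequality, outside an event of
probability at most $2e^{-t}$,
\[
  \bigl|\EE_\cD[Z_h]-\EE_\mu[a^2-b^2]\bigr|
  \le\lambda\EE_\mu[Z_h^2]+\frac t{\lambda n}
  \le\tfrac12\EE_\mu[a^2+b^2]+\frac{144H^2t}{n}.
\]
The triple $(p_h,q_h,y_h)$ is determined by $(f_h,g_h,f_{h+1},r_h,\pi_{h+1})$
if $h\le H$, and by $r$ if $h=H+1$. So there are at most $N_h$ such triples.
Take $t=\log(2(H+1)N_h/\delta)$, apply a union bound, and sum over $h$. With
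probability at least $1-\delta$, for all $(\pi,f,r,g)$,
\[
  \tfrac12\|u-c\|^2-\tfrac32\|q-\bar y\|^2-\estat
  \le\sum_{h=1}^{H+1}\EE_\cD[Z_h]\le\tfrac32\|u-c\|^2+\estat.
\]
Maximize over $g$, using $\min_g\|q-\bar y\|^2\le\eFF$ from
Assumption~\ref{as:complete}.
\end{proof}

\subsection{Change of Measure}

\begin{lemma}[Weights]\label{lem:weights}
For $h\le H$, let $v_h$ be a bounded function of $(s_h,a_h)$. Let
$v_{H+1}=\sum_{t=1}^H\phi_t(s_t,a_t)$ with each $\phi_t$ bounded. Then
$\bigl|\sum_{h=1}^{H+1}\EE_{\pi^\star}[v_h]\bigr|\le\sqrt{2HC}\,\|v\|$.
\end{lemma}

\begin{proof}
For $h\le H$, let $w_h=d_h^{\pi^\star}(s_h,a_h)/d_h^\mu(s_h,a_h)$, and let
$\bar w_h=\EE_\mu[w_h\mid s_h]$, which is the ratio of the two state marginals.
Put
\[
  w_{H+1}=1+\sum_{h=1}^H(w_h-\bar w_h).
\]
By Cauchy--Schwarz, it suffices to show that $\|w\|^2\le2HC$ and that
$\EE_\mu[w_hv_h]=\EE_{\pi^\star}[v_h]$ for all $h$.

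For $h\le H$ we have $\EE_\mu[w_h^2]\le C$ and $\EE_\mu[\bar w_h^2]\ge1$.
Because $\mu$ is Markov, $w_h-\bar w_h$ has mean zero given
$(s_1,a_1,\dots,s_h)$. These increments are therefore orthogonal, each with
second moment $\EE_\mu[w_h^2]-\EE_\mu[\bar w_h^2]\le C-1$. Hence
$\|w\|^2\le HC+1+H(C-1)\le2HC$.

The equality of means is immediate for $h\le H$. For the last coordinate, fix
$t$ and write $\phi=\phi_t(s_t,a_t)$. Let $e_h$ be the mean of $\phi$ when
$\pi^\star$ chooses the first $h$ actions and $\mu$ chooses the rest. For
$h\le t$, the Markov property gives $\EE_\mu[w_h\phi]=e_h$ and
$\EE_\mu[\bar w_h\phi]=e_{h-1}$. The increments with $h>t$ are orthogonal to
$\phi$. Therefore
\[
  \EE_\mu[w_{H+1}\phi]=e_0+\sum_{h=1}^t(e_h-e_{h-1})=e_t=\EE_{\pi^\star}[\phi].
\]
Summing over $t$ finishes the proof.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

If $\beta<1$, then $2\sqrt{3HC\bar\varepsilon}=6HC/\beta>H$ and
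\eqref{eq:explicit} is trivial. So let $\beta\ge1$ and work on the event of
Lemma~\ref{lem:ls}.

\subsection{Pessimism}

Fix $k$. Let $u$ be the residual vector of $(\pi_k,f_k,r_k)$. Let $u^\circ$ be
that of $(\pi_k,f^\circ,r^\star)$, where $f^\circ=f^{\pi_k}$ comes from
Assumption~\ref{as:real}. Write
$\Reg_k=\sum_{h=1}^H\EE_{\pi^\star}[f_{k,h}(s_h,a_h)-f_{k,h}(s_h,\pi_k)]$. Then
\begin{align*}
  J(\pi^\star)-\Reg_k
  &\le f_{k,1}(s_1,\pi_k)-\textstyle\sum_{h=1}^{H+1}\EE_{\pi^\star}[u_h-c]\\
  &\le f_{k,1}(s_1,\pi_k)+\tfrac\beta2\|u-c\|^2+HC/\beta\\
  &\le f_{k,1}(s_1,\pi_k)+\beta S(\pi_k,f_k,r_k)+HC/\beta+\beta(\tfrac32\eFF+\estat)\\
  &\le f_1^\circ(s_1,\pi_k)+\beta S(\pi_k,f^\circ,r^\star)+HC/\beta+\beta(\tfrac32\eFF+\estat)\\
  &\le f_1^\circ(s_1,\pi_k)+\tfrac{3\beta}2\|u^\circ-c\|^2+HC/\beta+\beta(\tfrac32\eFF+2\estat).
\end{align*}
The first line is \eqref{eq:value} with $\pi'=\pi^\star$, together with $c>0$.
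The second is Lemma~\ref{lem:weights} for $v=u-c$, followed by AM--GM. The
third and fifth are the two sides of Lemma~\ref{lem:ls}. The fourth is the
minimality in Lemma~\ref{lem:square}, which applies because $r^\star\in\cR$.

Two comparator terms remain. Since $u_{H+1}^\circ=0$, equation \eqref{eq:value}
with $\pi'=\pi=\pi_k$ and Assumption~\ref{as:real} give
\[
  f_1^\circ(s_1,\pi_k)=J(\pi_k)+\sum_{h=1}^H\EE_{\pi_k}[u_h^\circ]\le J(\pi_k)+H\sqrt{\eF}.
\]
Each of the $m$ layers with $|\cF_h|\ge2$ contributes at most $\eF$ to
$\|u^\circ\|^2$. On the other layers every $g\in\cF$ agrees with $f^\circ$, so
together they contribute at most $\eFF$ by Assumption~\ref{as:complete}. Thus
\[
  \tfrac{3\beta}2\|u^\circ-c\|^2\le3\beta\|u^\circ\|^2+3\beta(H+1)c^2
  \le3\beta(m\eF+\eFF)+2HC/\beta.
\]
Substituting both bounds yields
\begin{equation}\label{eq:round}
  J(\pi^\star)-J(\pi_k)\le\Reg_k+3HC/\beta+\beta\bar\varepsilon+H\sqrt{\eF}.
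\end{equation}

\subsection{Policy Optimization and Final Rate}

The rest is the usual exponential-weights calculation \citep{cbl2006}.
Hoeffding's lemma states that $\log\EE[e^X]\le\EE[X]+L^2/8$ when $X\in[0,L]$.
Applied to the normalizing constant in \eqref{eq:actor}, it gives, for all
$h,s,a$,
\[
  f_{k,h}(s,a)-f_{k,h}(s,\pi_k)
  \le\eta\log\frac{\pi_{k+1,h}(a\mid s)}{\pi_{k,h}(a\mid s)}+\frac{H^2}{8\eta}.
\]
The logarithms sum over $k$ to at most $\log|\cA|$. Hence
\[
  \frac1K\sum_{k=1}^K\Reg_k\le H\Bigl(\frac{\eta\log|\cA|}K+\frac{H^2}{8\eta}\Bigr)
  =H^2\sqrt{\frac{\log|\cA|}{2K}}.
\]
Averaging \eqref{eq:round} over $k$ and inserting
$\beta=\sqrt{3HC/\bar\varepsilon}$ proves \eqref{eq:explicit}. Finally,
$N_h\le|\cF|^2|\cR||\Pi|$ and $2^m\le|\cF|$. So
$\bar\varepsilon=\widetilde O(H^3/n+\eF+\eFF)$, and \eqref{eq:rate} follows.
This proves Theorem~\ref{thm:upper}.\qed

\section{Proof of the Lower Bound}\label{app:lower}

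We apply Assouad's method \citep[see][]{yu1997} to the family of
\citet{ren2026}. Each layer has one state and the two actions $\pm1$, and $\mu$
is uniform. Let $\Delta=H/(4\sqrt n)\le1/4$. For $\theta\in\{\pm1\}^H$, the
rewards are $r_h^\star(a)=(1+\Delta\theta_ha)/2$. Given $\tau$, the variable
$Y/H$ is Bernoulli with mean $R(\tau;r^\star)/H\in[1/4,3/4]$. The optimal
policy plays $\theta$ and has $C_{sa}(\pi^\star)=2$.

Let $\theta'$ be $\theta$ with coordinate $h$ flipped. On every trajectory the
two Bernoulli means differ by $\Delta/H$. Since
$\mathrm{KL}(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(q))\le(p-q)^2/(q(1-q))$, the
two laws of $\cD$ have divergence at most $\frac{16}3n\Delta^2/H^2=1/3$. By
Pinsker's inequality, their total variation distance is at most
$\sqrt{1/6}<1/2$.

Let $\widehat a_1,\dots,\widehat a_H$ be the actions in a fresh episode of
$\widehat\pi$. Their law given $\cD$ does not depend on $\theta$, so
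\[
  \PP_\theta(\widehat a_h\ne\theta_h)+\PP_{\theta'}(\widehat a_h\ne\theta_h')\ge1/2.
\]
The expected suboptimality under $\theta$ equals
$\Delta\sum_h\PP_\theta(\widehat a_h\ne\theta_h)$. Its average over $\theta$ is
therefore at least $\Delta H/4=H^2/(16\sqrt n)$, which proves
Theorem~\ref{thm:lower}.\qed

\end{document}
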